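\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}

\title{The Two-Encoder Rate Region Under Maximal Distortion Near Regular Conditionally Independent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu, Seo, and Varshney showed that coding over maximal hyperedges is optimal when one encoder serves a decoder that has side information and must compute a function within a tolerance. For two dependent encoders, they matched an inner bound on the sum-rate. This work gives a converse for two encoders. The decoder has side information $Y$ and approximates $f_1(X_1,Y)$ and $f_2(X_2,Y)$. We determine the entire rate region for every finite source in a neighborhood of a positive source under which $X_1$ and $X_2$ are conditionally independent given $Y$, provided that the two single-encoder problems of the latter satisfy a regularity condition. The condition holds for almost every such source when the functions are real-valued and monotone in the source symbol. The region is the Berger-Tung region, and the minimal sum-rate is attained with maximal hyperedges at both encoders. Taking $f_2$ constant solves the problem with rate-limited side information under the same assumptions. The size of the neighborhood is not computed, and an example shows that the formula fails on an open set of strongly dependent sources.
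\end{abstract}

\section{Introduction}\label{sec:intro}
Sensors and storage nodes are often asked for a function of their data up to a prescribed accuracy. The \emph{maximal distortion} models this requirement: a reconstruction costs nothing if it lies within $\epsilon$ of the function value, and it counts as a failure otherwise. For one encoder and a decoder with side information $Y$, Basu, Seo, and Varshney \cite{BSV} proved that the optimal rate is the minimum of $I(X;W|Y)$, where $W$ is a random maximal hyperedge of a characteristic hypergraph and contains $X$.

Less is known when a second encoder is present. It is shown in \cite{BSV} that hyperedges attain the sum-rate of the Berger-Tung inner bound and are optimal for independent sources. Whether they are optimal for dependent sources is left open, as is the case where side information reaches the decoder over a rate-limited link. The difficulty comes from overlapping hyperedges. They make the optimal test channels random, and two encoders might use the dependence between their other source letters to correlate their random choices. When the dependence is strong, this does lower the rate.

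We prove that no such gain exists when the dependence is sufficiently weak. The assumptions are that the source is positive, that each function depends on one source and on the side information, and that the source is close to a conditionally independent one whose single-encoder problems are \emph{regular} (Def.~\ref{def:regular}). Under these assumptions, the results are as follows.
\begin{itemize}
\item The entire two-encoder rate region has a single-letter description (Thm.~\ref{thm:main}). It reduces to the formula of \cite{BSV} when the second source is constant.
\item The hypergraph-based sum-rate is the minimum over all codes.
\item The optimal rate is determined for every rate at which additional side information is encoded (Cor.~\ref{cor:helper}).
\end{itemize}
We also show that regularity holds for almost every source when the function is real-valued and monotone in the source symbol (Prop.~\ref{prop:generic}), and that weak dependence cannot be dropped (Example~\ref{ex:strong}).

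\subsection{Related Literature}
The single-encoder theory goes back to Wyner and Ziv \cite{WZ}, Yamamoto \cite{Yamamoto}, and Orlitsky and Roche \cite{OR}. After \cite{BSV}, Yuan et al.\ extended the hypergraph description to general distortion measures \cite{YuanMulti} and studied the distributed problem for decoders with constant locality \cite{YuanLocal}. The strong converse exponent \cite{Watanabe} and the second-order rate \cite{Zhou} of the Wyner-Ziv problem have also been found.

For two encoders, the standard inner bound is due to Berger and Tung \cite{Berger,Tung}, and its version for rate-limited side information is in \cite{BHOTW}. Matching converses are known when one source is reproduced losslessly \cite{Wyner,AK,BY}, when the sources are conditionally independent given the side information \cite{Gastpar,ST}, for quadratic Gaussian sources \cite{WTV}, and under logarithmic loss \cite{CW}. These results do not cover conditionally dependent sources with overlapping hyperedges at both encoders, or at one encoder that has a helper.

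Some restrictions are unavoidable. For the modulo-two sum, K\"orner and Marton \cite{KM} beat the Berger-Tung bound at arbitrarily weak dependence, so our theorem cannot hold for all functions of both sources. Wagner, Kelly, and Altu\u{g} \cite{WKA} and Shirani and Pradhan \cite{SP} showed that the bound can be loose for sources that nearly share a component. Example~\ref{ex:strong} uses their mechanism.

Our converse starts from the idea of Wagner and Anantharam \cite{WA} of conditioning on a variable that makes the sources independent. We take that variable to be a heavily erased copy of one source. Comparing noise with erasures is a known device; see, e.g., \cite{Samorodnitsky}. The new step is to show that the loss in this conditioning argument is fully paid for, either by the rigidity of the optimal hyperedge test channels or by a time-sharing gain that the inner bound already contains. The second argument needs no uniqueness assumption on the helper's auxiliary variable, which is why it yields the whole region.

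\subsection{Organization}
Sec.~\ref{sec:form} states the problem and the regularity condition. Sec.~\ref{sec:main} presents the rate region and examples. Sec.~\ref{sec:converse} proves the converse, and Sec.~\ref{sec:conclusion} concludes.

\section{Formulation and Definition}\label{sec:form}

\subsection{Problem Formulation}
Let $\{(X_{1t},X_{2t},Y_t)\}_{t=1}^n$ be i.i.d.\ with pmf $p(x_1,x_2,y)$ on finite alphabets. We assume that $p$ is \emph{positive}, i.e., every triple has positive probability. For $i\in\{1,2\}$, let $f_i$ map $\cX_i\times\mathcal{Y}$ into a normed space $\mathcal{Z}_i$. Logarithms are natural.

Encoder $i$ maps $X_i^n$ to a message $M_i$ taking at most $e^{nR_i}$ values. The decoder maps $(M_1,M_2,Y^n)$ to $(Z_1^n,Z_2^n)$. The expected maximal distortion of tolerance $\epsilon\ge0$ is
\begin{align}
\frac1n\sum_{t=1}^n\PP\Big[\max_{i}\|f_i(X_{it},Y_t)-Z_{it}\|>\epsilon\Big].\label{eq:distortion}
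\end{align}
A rate pair is \emph{achievable} if \eqref{eq:distortion} vanishes along some sequence of codes. The closure of the set of achievable pairs is denoted by $\cR[\epsilon]$. It is convex by time-sharing.

\subsection{Definitions}
The following notions concern one source $X$ and one function $f(x,y)$. We add the subscript $i$ when they refer to $(X_i,f_i)$.

\begin{defi}\label{def:hyper}
A nonempty set $w\subseteq\cX$ is a \emph{hyperedge} if, for every $y$, the points $\{f(x,y):x\in w\}$ lie in a closed ball of radius $\epsilon$. The set of maximal hyperedges is $\Gamma$. The set of test channels $T(w|x)$ that are nonzero only when $x\in w\in\Gamma$ is $\cT$. A channel $p(u|x)$ with finite output is \emph{admissible} if $\{x:p(u|x)>0\}$ is contained in a hyperedge for every $u$.
\end{defi}

For positive sources, $\Gamma$ is the set $\Gamma_m^{\epsilon,f}$ of \cite{BSV}. It does not depend on the probabilities.

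We next record an identity. Let $p(x,a)$ be a positive pmf, where $A$ plays the role of side information. For a pmf $\pi$ on $\cX$, put $\pi(x,a)=\pi(x)p(a|x)$ and
\[
F(\pi)=\sum_{x,a}\pi(x,a)\log\frac{\pi(x|a)}{p(x|a)}.
\]
If $U-X-A$ is a Markov chain, then $I(X;U|A)=\E F(p(\cdot|U))$. For a nonnegative function $\ell$ on $\cX$ with support $w$, let $\pi_\ell(x)\propto p(x)\ell(x)$ and
\[
\jmath_\ell(x)=\log\ell(x)-\sum_a p(a|x)\log\E[\ell(X)|A=a],\qquad x\in w.
\]
Since $\pi_\ell(x|a)=p(x|a)\ell(x)/\E[\ell(X)|A=a]$, every $\pi$ supported in $w$ satisfies
\begin{align}
F(\pi)=\sum_x\pi(x)\jmath_\ell(x)+\sum_a\pi(a)D\big(\pi(\cdot|a)\,\|\,\pi_\ell(\cdot|a)\big).\label{eq:identity}
\end{align}

\begin{defi}\label{def:regular}
Take $A=Y$. The pair $(p(x,y),\Gamma)$ is \emph{regular} if there are a set $\Gamma^+\subseteq\Gamma$, a function $j$ on $\cX$, and nonnegative functions $\ell_w$ with support $w$, for $w\in\Gamma$, with the following properties.
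\begin{itemize}
\item (Test channel) $\sum_{w\in\Gamma^+}\ell_w(x)=1$ for all $x$.
\item (Strict optimality) For $x\in w$, we have $\jmath_{\ell_w}(x)=j(x)$ if $w\in\Gamma^+$, and $\jmath_{\ell_w}(x)>j(x)$ otherwise.
\item (Independence) The functions $\ell_w$, $w\in\Gamma^+$, are linearly independent.
\end{itemize}
\end{defi}

The first two properties are the optimality conditions for $\min_{\cT}I(X;W|Y)$ with strict complementary slackness. Let $\cT^+$ be the set of test channels that use only $\Gamma^+$. The channel $T^0(w|x)=\ell_w(x)$, $w\in\Gamma^+$, lies in the relative interior of $\cT^+$, and it is the unique minimizer of $I(X;W|Y)$. Indeed, \eqref{eq:identity} gives $I(X;W|Y)\ge\E j(X)$. Equality holds exactly when $T\in\cT^+$ and each $T(w|\cdot)$ is a multiple of $\ell_w$, and linear independence then forces $T=T^0$.

\begin{ex}\label{ex:regular}
Let $X$ be uniform on $\{1,2,3\}$, $Y$ be constant, $f(x)=x$, and $\epsilon=1/2$, as in \cite[Example 4]{BSV}. Then $\Gamma=\{\{1,2\},\{2,3\}\}$. The pair is regular with $\Gamma^+=\Gamma$, $\ell_{\{1,2\}}=(1,\frac12,0)$, $\ell_{\{2,3\}}=(0,\frac12,1)$, and $j=(\log2,0,\log2)$.
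\end{ex}

\begin{prop}\label{prop:generic}
Suppose that $\cX$ can be ordered so that every maximal hyperedge is an interval. Then, for every positive channel $p(y|x)$, the pair $(p(x,y),\Gamma)$ is regular for Lebesgue almost every $p(x)$.
\end{prop}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The hypothesis holds if $f$ is real-valued and $f(\cdot,y)$ is monotone for each $y$, since filling the gaps of a hyperedge then gives a hyperedge. In particular, it holds for every real-valued function of $x$ alone. It also holds for every $f$ when $\epsilon=0$, since $\Gamma$ is then a partition.

\section{Distributed Coding for Computing with Side Information}\label{sec:main}

\subsection{Rate-distortion Region}
We first recall the single-encoder result and the known inner bound.

\begin{thm}[{\cite[Thm.~3]{BSV}}]\label{thm:bsv}
With one encoder, the optimal rate is $\min_{T\in\cT}I(X;W|Y)$, where $W-X-Y$.
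\end{thm}

\begin{thm}[Berger-Tung inner bound with side information \cite{Berger,Tung,Gastpar}]\label{thm:bt}
Let $p(u_1|x_1)$ and $p(u_2|x_2)$ be admissible, and let the joint pmf be $p(x_1,x_2,y)p(u_1|x_1)p(u_2|x_2)$. Then $\cR[\epsilon]$ contains all pairs with
\[
R_1\ge I(X_1;U_1|U_2,Y),\quad R_2\ge I(X_2;U_2|U_1,Y),\quad R_1+R_2\ge I(X_1,X_2;U_1,U_2|Y).
\]
\end{thm}

Here the cited bound is applied with reconstruction alphabets $\Gamma_i$ and distortions $\mathbf{1}\{x_i\notin w_i\}$. The decoder then outputs the centers of the balls in Def.~\ref{def:hyper}.

For $\mu\in[0,1]$, define
\begin{align}
L_1(\mu)=\min\big\{I(X_1;W_1|U_2,Y)+\mu I(X_2;U_2|Y)\big\},\label{eq:L}
\end{align}
where the minimum is over $p(w_1|x_1)\in\cT_1$ and admissible $p(u_2|x_2)$. Define $L_2(\mu)$ by exchanging the two indices. It suffices to take $|\mathcal{U}_2|\le|\cX_2|$: once $p(w_1|x_1)$ and the posteriors $p(x_2|u_2)$ are fixed, \eqref{eq:L} is a linear program in $p(u_2)$ with $|\cX_2|$ equality constraints. Hence the minimum exists.

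\begin{thm}\label{thm:main}
Let $p^0(x_1,x_2,y)=p^0(y)p^0(x_1|y)p^0(x_2|y)$ be positive, and suppose that $(p^0(x_i,y),\Gamma_i)$ is regular for $i\in\{1,2\}$. Put $\kappa=\frac14\min p^0$ and $\mu_0=\kappa^2$. Then $p^0$ has an open neighborhood, in the set of all pmfs on $\cX_1\times\cX_2\times\mathcal{Y}$, on which the following hold.
\begin{enumerate}
\item[(i)] $\cR[\epsilon]$ is the set of rate pairs such that
\[
R_1+\mu R_2\ge L_1(\mu)\quad\text{and}\quad\mu R_1+R_2\ge L_2(\mu)\quad\text{for all }\mu\in[0,1].
\]
It equals the closed convex hull of the rate pairs in Thm.~\ref{thm:bt}.
\item[(ii)] For $\mu\ge\mu_0$, the minima $L_1(\mu)$ and $L_2(\mu)$ are attained with maximal hyperedges at both encoders. In particular,
\begin{align}
\min_{(R_1,R_2)\in\cR[\epsilon]}(R_1+R_2)=\min_{T_1\in\cT_1,\,T_2\in\cT_2}I(X_1,X_2;W_1,W_2|Y).\label{eq:sum}
\end{align}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
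See Sec.~\ref{sec:converse}.
\end{IEEEproof}

If both hypergraphs satisfy the hypothesis of Prop.~\ref{prop:generic}, then by Fubini's theorem Thm.~\ref{thm:main} applies to almost every conditionally independent $p^0$.

When $f_2$ is constant, the second encoder only supplies coded side information.

\begin{cor}\label{cor:helper}
Let $f_2$ be constant. Let $p^0$ be positive and conditionally independent as above, with $(p^0(x_1,y),\Gamma_1)$ regular. For all $p$ near $p^0$, the region $\cR[\epsilon]$ is the closed convex hull of the pairs with
\[
R_1\ge I(X_1;W|U,Y),\qquad R_2\ge I(X_2;U|Y)
\]
for some $p(w|x_1)\in\cT_1$ and some $p(u|x_2)$.
\end{cor}
\begin{IEEEproof}
Here $\Gamma_2=\{\cX_2\}$ is regular, every $p(u|x_2)$ is admissible, and $W_2$ is constant. The corner points defining $L_1$ are those in the statement. Those defining $L_2$ have the form $(I(X_1;U_1|Y),0)$. They are covered by taking $U$ constant and mapping $U_1$ to a maximal hyperedge.
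\end{IEEEproof}

At $R_2=0$ and at $R_2=H(X_2|Y)$, this is Thm.~\ref{thm:bsv} with side information $Y$ and $(X_2,Y)$, respectively. The corollary gives all rates in between.

\subsection{Weak and Strong Dependence}
In both examples below, $Y$ is constant, $f_i(x)=x$ on $\{1,2,3\}$, $\epsilon=1/2$, and
\[
p_\tau(x_1,x_2)=\frac{1-\tau}{9}+\frac{\tau}{3}\mathbf{1}\{x_1=x_2\}.
\]
A test channel is described by the single number $a_i=T_i(\{1,2\}|2)$.

\begin{ex}\label{ex:weak}
By Example~\ref{ex:regular}, Thm.~\ref{thm:main} applies for small $\tau$. At $\tau=0$, the objective in \eqref{eq:sum} has the unique minimizer $a_1=a_2=1/2$, with positive definite Hessian. So the minimizer remains unique for small $\tau$. The symmetry $(a_1,a_2)\mapsto(1-a_1,1-a_2)$ keeps it at the same point, where $\PP[W_1\ne W_2]=\frac12-\frac\tau3$. The minimal sum-rate is therefore
\[
\tfrac13\log2+h_b\big(\tfrac12-\tfrac\tau3\big)
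\]
for all sufficiently small $\tau$, where $h_b$ is the binary entropy.

Hyperedges alone do not give the whole region. We have $I(X_1;W_1|W_2)=I(X_1;W_1|X_2)+I(X_2;W_1|W_2)$, and $L_1(0)$ is the minimum of the first term. For small $\tau>0$, that minimum requires $0<a_1<1$. The three values of $X_2$ then induce distinct laws of $W_1$, so the second term is positive for every binary $W_2$. Thus $U_2$ in \eqref{eq:L} must be allowed to be finer than a maximal hyperedge.
\end{ex}

\begin{ex}\label{ex:strong}
As $p$ tends to $p_1$, under which $X_1=X_2=X$, the right side of \eqref{eq:sum} tends to $\min\{I(X;W_1)+I(X;W_2|W_1)\}$. This limit exceeds $\frac23\log2$. Indeed, the first term attains its minimum $\frac23\log2$ only at $a_1=1/2$, and the second is then positive for every $a_2$.

Now fix $\gamma>0$. Take a code from Thm.~\ref{thm:bsv} for the uniform source, read its outputs as hyperedges, and correct its vanishing fraction of failures. For large $k$, this gives a map $g:\cX^k\to\Gamma^k$ whose $t$-th entry always contains $x_t$, with $H(g(X^k))\le k(\frac23\log2+\gamma)$. Let both encoders apply $g$ and then Slepian-Wolf coding. Their sum-rate $\frac1kH(g(X_1^k),g(X_2^k))$ tends to $\frac1kH(g(X^k))$ as $p\to p_1$. Taking $\gamma$ small shows that \eqref{eq:sum} fails for all positive $p$ near $p_1$.
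\end{ex}

\section{Proof of the Converse}\label{sec:converse}
We bound $R_1+\mu R_2$ for $\mu\in[0,1]$. The other family of inequalities follows by exchanging the encoders.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p^0$, the hypergraphs, and the objects in Def.~\ref{def:regular}. A parameter $\alpha\in(0,1/4]$ will be fixed small in terms of these constants, and $p$ is then taken close to $p^0$. We write $\eta$ for any quantity that tends to zero as $p\to p^0$ with $\alpha$ fixed, uniformly in everything else. The Euclidean norm of a finite array is $|\cdot|$. For a test channel $T$ of source $i$ and a conditioning value $a$, we write $\bar T(w|a)=\sum_{x_i}p(x_i|a)T(w|x_i)$.

We use the following variational bound. If $r\ge0$ and $\sum_s p(s|b)r(s,u,b)\le1$ for all $(u,b)$, then
\begin{align}
I(S;U|B)\ge\E\log r(S,U,B).\label{eq:dv}
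\end{align}

\subsection{One-letter Systems}
Let $S=X_2$ with probability $\alpha$ and $S=*$ otherwise, where the erasure is independent of $(X_2,Y)$. Couple $X_1$ to these variables through the Markov chain $X_1-(S,Y)-X_2$ with
\[
p(x_1|S=*,y)=p(x_1|y),\qquad p(x_1|S=x_2,y)=p(x_1|y)+\frac{p(x_1|x_2,y)-p(x_1|y)}{\alpha}.
\]
For $p$ near $p^0$, these are positive pmfs within $\eta$ of $p^0(x_1|y)$. The law of $(X_1,X_2,Y)$ is still $p$, and Bayes' rule gives
\begin{align}
\PP[S\ne*\,|\,X_1,X_2,Y]\le2\alpha.\label{eq:rare}
\end{align}

\begin{defi}
A \emph{one-letter system} consists of finite random variables with pmf
\[
p(x_1,x_2,y,s)\,p(q)\,p(m_1|x_1,q)\,p(m_2|x_2,q),
\]
together with hyperedges $\hat W_i\in\Gamma_i$ that are functions of $(M_1,M_2)$. Its \emph{error} is $\delta=\sum_i\PP[X_i\notin\hat W_i]$.
\end{defi}

A code yields such systems as follows. Adjoin $S^n$ to the source memorylessly and fix $t$. Write $Y^{-t}$ for $Y^n$ without its $t$-th entry. Let $Z_{it}(y)$ be the decoder output when $Y_t$ is replaced by $y$. Let $\hat W_{it}$ be a maximal hyperedge containing
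\[
\{x:\|f_i(x,y)-Z_{it}(y)\|\le\epsilon\text{ for all }y\}.
\]
It is a function of $(M_1,M_2,Y^{-t})$. Given $(X_1^n,X_2^n,Y^{-t})$, each value of $Y_t$ has probability at least $c$. Hence $\delta_n=\frac1n\sum_{t,i}\PP[X_{it}\notin\hat W_{it}]$ is at most $C$ times the distortion \eqref{eq:distortion}.

Now fix a set $P$ of positions other than $t$, and condition on the values of $Y^{-t}$ and $S_P$. Let $Q$ consist of the $S_u$ with $u\notin P\cup\{t\}$. The remaining letters of the two sources are conditionally independent given $Q$, so letter $t$ forms a one-letter system. The average of its error over $t$ and the conditioning values is $\delta_n$, however $P$ is chosen.

In any one-letter system, let $\pi_i$ be the posterior of $X_i$ given $(M_i,Q)$. By positivity, the likelihoods of the other message under different values of $X_i$, given $Q$, differ by a factor of at most $C$. The posterior of $X_i$ given $(M_1,M_2,Q)$ is thus at least $c\pi_i$, and
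\begin{align}
\E\,\pi_i(\cX_i\setminus\hat W_i)\le C\delta.\label{eq:local}
\end{align}

The next lemma says that an encoder of nearly optimal rate must choose the decoded hyperedge by itself, through a test channel that hardly depends on $Q$.

\begin{lem}\label{lem:rigid}
Consider a one-letter system and $T\in\cT_i^+$ with $|T-T_i^0|\le\eta$. Let $A=(S,Y)$ if $i=1$ and $A=Y$ if $i=2$. There is a function $W_i$ of $(X_i,M_i,Q)$, with $X_i\in W_i\in\Gamma_i^+$, such that
\[
I(X_i;M_i|A,Q)\ge\E\log\frac{T(W_i|X_i)}{\bar T(W_i|A)}+c\Delta_i-C\sqrt\delta.
\]
Here $\Delta_i=\PP[W_i\ne\hat W_i]+\E|T_Q-T|^2$ and $T_Q(w|x)=\PP[W_i=w|X_i=x,Q]$.
\end{lem}
\begin{IEEEproof}
We drop the index $i$. Replace $\ell_w$ by $T(w|\cdot)$ for $w\in\Gamma^+$, and keep the other $\ell_w$ of Def.~\ref{def:regular}. Compute $\jmath_w=\jmath_{\ell_w}$ and $\pi_w=\pi_{\ell_w}$ from $p(x,a)$. They are within $\eta$ of their counterparts for $p^0(x,y)$. Hence $\pi_w(x)\ge c$ for $x\in w$, and
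\begin{align}
\jmath_w(x)\ge\jmath_{w'}(x)+c\quad\text{if }x\in w\cap w',\ w\notin\Gamma^+,\ w'\in\Gamma^+.\label{eq:gap}
\end{align}

Let $\pi$ be the posterior of $X$ given $(M,Q)$, and let $K\in\Gamma$ maximize $\pi(K)$. By \eqref{eq:local}, $\PP[X\notin K]=\E\pi(K^c)\le C\delta$. Set $W=K$ if $X\in K\in\Gamma^+$. Otherwise let $W$ be the first member of $\Gamma^+$ that contains $X$.

Let $\pi'$ be $\pi$ conditioned on $K$. The function $F$ is a bounded linear function minus a conditional entropy, so $|F(\pi)-F(\pi')|\le C\sqrt{\pi(K^c)}$. Apply \eqref{eq:identity} to $\pi'$ and $\ell_K$. The pmfs $\pi'$ and $\pi_K$ are recovered from $\pi'(\cdot|a)$ and $\pi_K(\cdot|a)$ by multiplying by the same weights $p(x)/p(x|a)\in[c,C]$ and normalizing. By Pinsker's inequality, the divergence term in \eqref{eq:identity} is therefore at least $c|\pi'-\pi_K|^2$. Taking expectations and using \eqref{eq:gap},
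\[
I(X;M|A,Q)=\E F(\pi)\ge\E\jmath_W(X)+c\sigma-C\sqrt\delta,\qquad
\sigma:=\PP[K\notin\Gamma^+]+\E|\pi-\pi_K|^2.
\]
Since $W-X-A$ is a Markov chain, $\E\jmath_W(X)$ is the first term on the right side of the claim. It remains to show that $\Delta\le C(\sigma+\delta)$.

If $\hat W\ne K$, then $K\not\subseteq\hat W$ by maximality, so $\pi_K(\hat W^c)\ge c$. At least one of $\pi(\hat W^c)$ and $|\pi-\pi_K|$ is then bounded below by a constant. Markov's inequality and \eqref{eq:local} give $\PP[\hat W\ne K]\le C(\sigma+\delta)$. Also, $\PP[W\ne K]\le\sigma+C\delta$.

Finally, let $e_Q=\E[\,|\pi-\pi_K|\mid Q]+\PP[W\ne K|Q]$, so that $\E e_Q^2\le C(\sigma+\delta)$. For $w\in\Gamma^+$, the probability $p(x)T_Q(w|x)$ is within $e_Q$ of $\PP[K=w|Q]\,\pi_w(x)$. Hence there are scalars $b_w$, depending on $Q$, with $|T_Q(w|\cdot)-b_wT(w|\cdot)|\le Ce_Q$. Summing over $w$ gives $|\sum_w(b_w-1)T(w|\cdot)|\le Ce_Q$. Linear independence, which is uniform near $T^0$, yields $|b_w-1|\le Ce_Q$. Therefore $|T_Q-T|\le Ce_Q$.
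\end{IEEEproof}

We will apply the lemma to the following bound. The messages are conditionally independent given $(S^n,Y^n)$, and so are the letters of $X_1^n$. Therefore
\begin{align}
nR_1\ge H(M_1|M_2,Y^n)&=I(X_1^n;M_1|S^n,Y^n)+I(S^n;M_1|M_2,Y^n)\nonumber\\
&\ge\sum_t I(X_{1t};M_1|S^n,Y^n)+I(S^n;M_1|M_2,Y^n).\label{eq:R1}
\end{align}

\subsection{Comparable Weights}
Let $\mu\in[\mu_0,1]$, and let $G_\mu$ be the minimum over $\cT_1^+\times\cT_2^+$ of
\begin{align}
I(X_1;W_1|Y)+\mu I(X_2;W_2|Y)-I(W_1;W_2|Y).\label{eq:G}
\end{align}
This is the objective of \eqref{eq:L} with $U_2=W_2$, so $G_\mu\ge L_1(\mu)$.

\begin{lem}\label{lem:balanced}
If $\alpha$ is small and $p$ is close to $p^0$, then $R_1+\mu R_2\ge G_\mu$ for every achievable pair and every $\mu\in[\mu_0,1]$.
\end{lem}
\begin{IEEEproof}
Let $N=\sum_tI(X_{2t};M_2|S^{-t},Y^n)$. Independence across letters and the definition of $S$ give $I(X_2^n;M_2|S^n,Y^n)\ge(1-\alpha)N$ and $I(S^n;M_2|Y^n)\le\alpha N$. We also have
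\[
nR_2\ge I(S^n;M_2|Y^n)+I(X_2^n;M_2|S^n,Y^n).
\]
Adding $\mu$ times this to \eqref{eq:R1} yields
\[
n(R_1+\mu R_2)\ge\sum_tI(X_{1t};M_1|S^n,Y^n)+(\mu-\alpha)N+\sum_tI(S_t;M_1,M_2|Y^n).
\]
By averaging over the systems with $P=\emptyset$, it suffices to prove that every one-letter system satisfies
\begin{align}
I(X_1;M_1|S,Y,Q)+(\mu-\alpha)I(X_2;M_2|Y,Q)+I(S;M_1,M_2|Y)\ge G_\mu-C\sqrt\delta.\label{eq:goalB}
\end{align}

Let $(T_1,T_2)$ attain $G_\mu$. At $p^0$, the last term of \eqref{eq:G} vanishes and $(T_1^0,T_2^0)$ is the unique minimizer. By compactness, $|T_i-T_i^0|\le\eta$ uniformly in $\mu\in[\mu_0,1]$. Let $\nu(w_1,w_2|y)$ be the conditional pmf induced by $(T_1,T_2)$. Then
\[
\lambda(w_1,w_2,y)=\log\frac{\nu(w_1,w_2|y)}{\bar T_1(w_1|y)\bar T_2(w_2|y)}
\]
is bounded by $\eta$ in absolute value. Take $W_i$, $T_{i,Q}$, and $\Delta_i$ from Lemma~\ref{lem:rigid}, which bounds the first two terms of \eqref{eq:goalB} when $\alpha<\mu_0$.

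For the third term, put
\[
r(s,w_1,w_2,y)=\frac{\bar T_1(w_1|s,y)\bar T_2(w_2|s,y)}{\nu(w_1,w_2|y)}.
\]
Its mean under $p(s|y)$ is one because $X_1-(S,Y)-X_2$. Adjoin to $(M_1,M_2)$ the indicator of $X_2\in\hat W_2$, whose entropy is at most $C\sqrt\delta$. Apply \eqref{eq:dv} with the function $r(S,\hat W_1,\hat W_2,Y)$ if $\hat W_1\in\Gamma_1^+$ and $X_2\in\hat W_2\in\Gamma_2^+$, and with the function $1$ otherwise.

This function agrees with $r(S,W_1,W_2,Y)$ unless $W_i\ne\hat W_i$ for some $i$. The logarithms of both are bounded by $\eta$ when $S=*$ and by $C$ otherwise. The mismatch event is independent of $S$ given $(X_1,X_2,Y)$. So \eqref{eq:rare} gives
\[
I(S;M_1,M_2|Y)\ge\E\log r(S,W_1,W_2,Y)-(C\alpha+\eta)(\Delta_1+\Delta_2)-C\sqrt\delta.
\]
Moreover, the erasure is independent of $(X_2,Y,W_2)$, so
\[
\E\log\frac{\bar T_2(W_2|S,Y)}{\bar T_2(W_2|Y)}=\alpha\,\E\log\frac{T_2(W_2|X_2)}{\bar T_2(W_2|Y)}.
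\]
Add the three bounds. For small $\alpha$ and $\eta$, the left side of \eqref{eq:goalB} is at least
\begin{align}
\E\Lambda(T_{1,Q},T_{2,Q})+c(\Delta_1+\Delta_2)-C\sqrt\delta,\label{eq:bilinear}
\end{align}
where the bilinear form $\Lambda(T_1',T_2')$ is the mean under $p\,T_1'T_2'$ of
\[
\log\frac{T_1(w_1|x_1)}{\bar T_1(w_1|y)}+\mu\log\frac{T_2(w_2|x_2)}{\bar T_2(w_2|y)}-\lambda(w_1,w_2,y).
\]

We have $\Lambda(T_1,T_2)=G_\mu$. The quantities $\Lambda(T_1'-T_1,T_2)$ and $\Lambda(T_1,T_2'-T_2)$ are directional derivatives of \eqref{eq:G} at an interior minimizer, so they vanish. Only $\lambda$ contributes to $\Lambda(T_1'-T_1,T_2'-T_2)$, since each difference sums to zero over $w_i$. Thus
\[
\Lambda(T_{1,Q},T_{2,Q})\ge G_\mu-\eta\,|T_{1,Q}-T_1|\,|T_{2,Q}-T_2|.
\]
For small $\eta$, the term $c(\Delta_1+\Delta_2)$ in \eqref{eq:bilinear} absorbs this loss, which proves \eqref{eq:goalB}.
\end{IEEEproof}

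\subsection{Small Weight on the Second Encoder}
For $\mu\le\mu_0$, the second encoder may act as a helper, and its optimal channel need not be unique. We therefore work with an arbitrary channel $V$ from $X_2$ to a finite variable $B$. Define
\[
\Phi(V)=\min_{T\in\cT_1^+}I(X_1;W_1|B,Y),\qquad\Psi(V)=I(X_2;B|Y),\qquad\rho(V)=\min\E[-\log a_B(X_2)].
\]
In the last expression, $a_b(x)=\sum_{w\ni x}\nu_b(w)$, and the minimum is over pmfs $\nu_b$ on $\Gamma_2$. Thus $\rho(V)$ is the average hypergraph entropy of the posteriors, in the form of \cite{CKLMS}. It is concave in $V$, being a minimum of linear functions. Optimality of $\nu_b$ gives
\begin{align}
\sum_{x\in w:\,p(x|b)>0}\frac{p(x|b)}{a_b(x)}\le1\quad\text{for all }w\in\Gamma_2.\label{eq:kkt}
\end{align}

The quantity $\rho(V)$ bounds the cost of making $V$ admissible. Draw $W_2$ from the pmf $\nu_B(w)\mathbf{1}\{X_2\in w\}/a_B(X_2)$. Then $U_2=(B,W_2)$ is admissible, and $I(X_2;W_2|B,Y)\le\rho(V)$. Conditioning on $W_2$ does not increase $I(X_1;W_1|B,Y)$. Hence
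\begin{align}
L_1(\mu)\le\Phi(V)+\mu\Psi(V)+\mu\rho(V)\quad\text{for every }V.\label{eq:repair}
\end{align}

Fix $V$ and a minimizer $T$ in $\Phi(V)$. Every $p(x_1|b,y)$ is a mixture of the pmfs $p(x_1|x_2,y)$, so it is within $\eta$ of $p^0(x_1|y)$. By uniqueness of $T_1^0$, we have $|T-T_1^0|\le\eta$ uniformly in $V$. For a channel $V'$ whose outputs are possible under $V$, and for $x\in w\in\Gamma_1^+$, put
\begin{align*}
g_{V'}(w,x)&=\E_{V'}\Big[\log\frac{T(w|x)}{\bar T(w|B,Y)}\,\Big|\,X_1=x\Big],\\
h_{V'}(w,x)&=g_{V'}(w,x)-\sum_{w'}T(w'|x)g_{V'}(w',x).
\end{align*}
Here $\bar T$ is always computed under $V$, and only the expectation uses $V'$. Both arrays are linear in $V'$ and bounded by $C$. Since $T$ is an interior minimizer, $h_V=0$.

Write $\langle T',g\rangle=\sum_{x,w}p(x)T'(w|x)g(w,x)$. If $V'$ is a random channel with mean $V$, then $\E\langle T,g_{V'}\rangle=\Phi(V)$. So every random $T'\in\cT_1^+$, however correlated with $V'$, satisfies
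\begin{align}
\E\langle T',g_{V'}\rangle=\Phi(V)+\E\langle T'-T,h_{V'}\rangle.\label{eq:cov}
\end{align}
The last term is what the encoders could gain by correlating their choices. We first show that the same fluctuation $h_{V'}$ produces a gain from ordinary time-sharing.

\begin{lem}\label{lem:gain}
If $V'$ is a random channel with mean $V$, then $\Phi(V)-\E\Phi(V')\ge c\,\E|h_{V'}|^2$.
\end{lem}
\begin{IEEEproof}
Let $T'(w|x)=T(w|x)(1-\zeta h_{V'}(w,x))$, where the constant $\zeta\in(0,1/2]$ is small enough that $T'\in\cT_1^+$. Replacing the true conditional law of $W_1$ given $(B,Y)$ by $\bar T$ can only increase the expression for the mutual information. Hence
\[
\Phi(V')\le\sum_xp(x)D\big(T'(\cdot|x)\,\|\,T(\cdot|x)\big)+\langle T',g_{V'}\rangle.
\]
Bounding relative entropy by $\chi^2$-divergence, the first term is at most $\zeta^2\langle T,h_{V'}^2\rangle$. By \eqref{eq:cov}, $\E\Phi(V')\le\Phi(V)-(\zeta-\zeta^2)\E\langle T,h_{V'}^2\rangle$. The claim follows because $p(x)T(w|x)\ge c$ for $x\in w\in\Gamma_1^+$.
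\end{IEEEproof}

\begin{lem}\label{lem:helper}
In a one-letter system, let $V_Q(m|x)=\PP[M_2=m|X_2=x,Q]$ and $V=\E V_Q$. Then
\[
I(X_1;M_1|S,Y,Q)+I(S;M_1|M_2,Y)\ge\Phi(V)+\alpha\mu_0\rho(V)-C\,\E|h_{V_Q}|^2-C\sqrt\delta.
\]
\end{lem}
\begin{IEEEproof}
Take $W_1$, $T_Q$, and $\Delta_1$ from Lemma~\ref{lem:rigid}, applied to the minimizer $T$ in $\Phi(V)$. Let $\tilde W=\hat W_2$ if $X_2\in\hat W_2$, and otherwise let $\tilde W$ be the first maximal hyperedge containing $X_2$. By Fano's inequality, adjoining $\tilde W$ to $M_1$ changes $I(S;M_1|M_2,Y)$ by at most $C\sqrt\delta$.

We apply \eqref{eq:dv} to a product $r_1r_2$. Put
\[
r_1(s)=\frac{\bar T(\hat W_1|s,Y)}{\bar T(\hat W_1|M_2,Y)}\quad\text{if }\hat W_1\in\Gamma_1^+,
\]
and $r_1=1$ otherwise. Then $|\log r_1|\le\eta$. Since $X_1-(S,Y)-M_2$, the mean of $r_1$ under $p(s|m_2,y)$ is one for each fixed value of $\hat W_1$. Put $r_2(*)=1$ and $r_2(x)=a_{M_2}(x)^{-\mu_0}\mathbf{1}\{x\in\tilde W\}$ for $x\in\cX_2$.

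To check the hypothesis of \eqref{eq:dv}, fix $m_2$, $y$, $\hat W_1$, and $\tilde W=w$. Write $\pi(x)=\PP[X_2=x|M_2=m_2]$ and $a=a_{m_2}$, and consider only $x$ with $\pi(x)>0$. For $p$ near $p^0$ we have $p(y|x_2)\ge2\kappa$ and $r_1\in[1/2,2]$. So $p(x|m_2,y)r_1(x)$ lies between $\kappa\pi(x)$ and $\pi(x)/\kappa$. Using $0\le a^{-\mu_0}-1\le\mu_0(1/a-1)$ and then \eqref{eq:kkt},
\begin{align*}
\sum_sp(s|m_2,y)r_1(s)r_2(s)-1&=\alpha\sum_xp(x|m_2,y)r_1(x)(r_2(x)-1)\\
&\le\alpha\Big[\frac{\mu_0}{\kappa}\sum_{x\in w}\pi(x)\Big(\frac1{a(x)}-1\Big)-\kappa\pi(w^c)\Big]\\
&\le\alpha\Big(\frac{\mu_0}{\kappa}-\kappa\Big)\pi(w^c)=0.
\end{align*}

Since $X_2\in\tilde W$ always, $\E\log r_2(S)=\alpha\mu_0\rho(V)$. Replacing $\hat W_1$ by $W_1$ in $\E\log r_1(S)$ costs at most $\eta\Delta_1$. Adding the bound of Lemma~\ref{lem:rigid}, the left side of the claim is at least
\[
\E\log\frac{T(W_1|X_1)}{\bar T(W_1|M_2,Y)}+\alpha\mu_0\rho(V)+c\Delta_1-C\sqrt\delta.
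\]
Given $Q$, the variables $W_1$ and $M_2$ are generated independently from $X_1$ and $X_2$ by $T_Q$ and $V_Q$. By \eqref{eq:cov}, the first term equals $\Phi(V)+\E\langle T_Q-T,h_{V_Q}\rangle$. The inequality $\langle T_Q-T,h_{V_Q}\rangle+c|T_Q-T|^2\ge-C|h_{V_Q}|^2$ completes the proof.
\end{IEEEproof}

It remains to pay for the loss in Lemma~\ref{lem:helper} with the gain in Lemma~\ref{lem:gain}. The loss comes from at most a fraction $\alpha$ of the other letters, whereas time-sharing can use a constant fraction of them.

\begin{lem}\label{lem:small}
If $\alpha$ is small and $p$ is close to $p^0$, then $R_1+\mu R_2\ge L_1(\mu)$ for every achievable pair and every $\mu\in[0,\mu_0]$.
\end{lem}
\begin{IEEEproof}
For a position $t$ and a set $J$ of other positions, define the random channel
\[
V_J(m|x)=\PP[M_2=m\,|\,X_{2t}=x,\,X_{2,J},\,Y^{-t}].
\]
A \emph{$\beta$-random} set contains each position other than $t$ independently with probability $\beta$. Let $\Phi_\beta$, $\Psi_\beta$, and $\rho_\beta$ be the means of $\Phi(V_J)$, $\Psi(V_J)$, and $\rho(V_J)$ over the source, a uniform $t$, and a $\beta$-random $J$. The channels $V_J$ form a martingale as $J$ grows. By Lemma~\ref{lem:gain} and the concavity of $\rho$, both $\Phi_\beta$ and $\rho_\beta$ are nonincreasing in $\beta$.

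Order the positions by independent uniform times in $[0,1]$. Given that $t$ has time $\theta$, its predecessors form a $\theta$-random set $P$. The chain rule in this order gives
\begin{align}
R_2\ge\frac1nI(X_2^n;M_2|Y^n)=\int_0^1\Psi_\beta\,d\beta.\label{eq:R2}
\end{align}

Expand the last term of \eqref{eq:R1} in the same order, and apply Lemma~\ref{lem:helper} to the system obtained by conditioning on $(Y^{-t},S_P)$. The erasure pattern is independent of $(X_2^n,Y^n)$. So in that system $V=V_J$ and $V_Q=V_{J\cup J'}$, where $J$ and $J'$ are the unerased positions in $P$ and outside $P\cup\{t\}$, respectively. The set $J$ is $\beta$-random with $\beta=\alpha\theta$. Given $J$, each position outside $J\cup\{t\}$ belongs to $J'$ independently with probability
\[
\gamma=\frac{\alpha(1-\theta)}{1-\alpha\theta}\le\alpha.
\]

Condition on $(t,\theta,J,X_{2,J},Y^{-t})$, which fixes $V$ and the linear map $V'\mapsto h_{V'}$. Let $H$ be the value of this map when all positions other than $t$ are revealed. Then $H$ is a function of the independent variables $X_{2u}$, $u\notin J\cup\{t\}$. It has mean $h_V=0$, and $h_{V_{J\cup J'}}=\E[H|X_{2,J'}]$.

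Let $H=\sum_{\mathcal{A}\ne\emptyset}H_{\mathcal{A}}$ be its orthogonal Hoeffding decomposition \cite{ES}, for which $\E[H|X_{2,J'}]=\sum_{\mathcal{A}\subseteq J'}H_{\mathcal{A}}$. Let $J''$ contain each position outside $J\cup\{t\}$ independently with probability $1/2$. Then
\[
\E|h_{V_{J\cup J'}}|^2=\sum_{\mathcal{A}\ne\emptyset}\gamma^{|\mathcal{A}|}\,\E|H_{\mathcal{A}}|^2
\le2\alpha\sum_{\mathcal{A}\ne\emptyset}2^{-|\mathcal{A}|}\,\E|H_{\mathcal{A}}|^2=2\alpha\,\E|h_{V_{J\cup J''}}|^2.
\]
The set $J\cup J''$ is $\frac{1+\beta}2$-random, and $\frac{1+\beta}{2}\le\frac34$. By Lemma~\ref{lem:gain}, the average loss at time $\theta$ is at most $C\alpha(\Phi_{\alpha\theta}-\Phi_{3/4})$.

Put $\bar\Phi=\int_0^1\Phi_{\alpha\theta}\,d\theta$. We have shown that
\[
R_1\ge\bar\Phi-C\alpha(\bar\Phi-\Phi_{3/4})+\mu_0\int_0^\alpha\rho_\beta\,d\beta-C\sqrt{\delta_n}.
\]
Choose $\alpha$ so that $C\alpha\le1/4$. By monotonicity of $\Phi_\beta$, the first two terms together are at least
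\[
\tfrac34\bar\Phi+\tfrac14\Phi_{3/4}\ge\int_0^1\Phi_\beta\,d\beta.
\]

Finally, $\rho_\alpha$ is the average of $\rho(V_Q)$ over the systems with $P=\emptyset$. Suppose that a posterior has mass $e$ outside its most likely hyperedge. Let $\nu_b$ put mass $1-e$ on that hyperedge and spread mass $e$ uniformly over $\Gamma_2$. This shows that the posterior contributes at most $h_b(e)+e\log|\Gamma_2|\le C\sqrt e$. By \eqref{eq:local}, $\rho_\beta\le\rho_\alpha\le C\sqrt{\delta_n}$ for $\beta\ge\alpha$. Combining these bounds with \eqref{eq:R2} and \eqref{eq:repair}, for $\mu\le\mu_0$,
\[
R_1+\mu R_2\ge\int_0^1(\Phi_\beta+\mu\Psi_\beta+\mu\rho_\beta)\,d\beta-C\sqrt{\delta_n}\ge L_1(\mu)-C\sqrt{\delta_n}.
\]
Letting $n\to\infty$ proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
Fix $\alpha$, and then a neighborhood of $p^0$, so that Lemmas~\ref{lem:balanced} and \ref{lem:small} hold for both orderings of the encoders. Every pair in $\cR[\epsilon]$ then satisfies $R_1+\mu R_2\ge L_1(\mu)$ for all $\mu\in[0,1]$. For a minimizer of \eqref{eq:L}, the pair $(I(X_1;W_1|U_2,Y),\,I(X_2;U_2|Y))$ is a corner point in Thm.~\ref{thm:bt} and attains equality. The same holds for $L_2$.

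Both $\cR[\epsilon]$ and the closed convex hull of the inner bound are closed, convex, and stable under increasing either rate. They are therefore determined by their supporting lines with nonnegative normals. This proves (i). For $\mu\ge\mu_0$, Lemma~\ref{lem:balanced} gives $L_1(\mu)\ge G_\mu\ge L_1(\mu)$, which proves (ii). \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}
For positive sources near a regular conditionally independent source, the hypergraph characterization of the side-information rate extends to an exact two-encoder region for separate functions of the two sources. Maximal hyperedges suffice when the two rates have comparable weights. When one rate is much cheaper, its encoder may need a finer description, while the other encoder still uses a maximal hyperedge.

Three questions remain. Examples~\ref{ex:weak} and \ref{ex:strong} show that the single-letter formula stops being exact at some level of dependence, and the proof does not locate that level. We do not know whether regularity is necessary. We also do not know which functions that depend jointly on both sources admit a similar converse.

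\appendix[Proof of Proposition \ref{prop:generic}]
Distinct maximal intervals have distinct left endpoints. Hence any vectors whose supports are distinct members of $\Gamma$ are linearly independent.

Fix $p(y|x)$. For a nonnegative vector $m$ on $\cX$, let
\[
\phi(m)=-\sum_{x,y}m(x)p(y|x)\log m(x|y),\qquad m(x|y)=\frac{m(x)p(y|x)}{\sum_{x'}m(x')p(y|x')}.
\]
This function is homogeneous of degree one, and $\partial_x\phi(m)=-\sum_yp(y|x)\log m(x|y)$. For $g\in\mathbb{R}^{\cX}$, let $\psi_w(g)$ be the maximum of $\phi(\pi)-\sum_x\pi(x)g(x)$ over pmfs $\pi$ on $w$.

The inward derivative of $\phi$ at the boundary of this simplex is $+\infty$. In the interior, its second derivative in a direction $v\ne0$ with $\sum_xv(x)=0$ is
\[
-\sum_x\frac{v(x)^2}{\pi(x)}+\sum_y\frac{\big(\sum_xv(x)p(y|x)\big)^2}{\sum_x\pi(x)p(y|x)}<0,
\]
by the Cauchy-Schwarz inequality and positivity of the channel. So the maximizer $\pi_w(g)$ is unique, has support $w$, and is smooth in $g$ by the implicit function theorem. The function $\psi_w$ is convex with gradient $-\pi_w(g)$. Stationarity and homogeneity give
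\begin{align}
\partial_x\phi(\pi_w(g))=g(x)+\psi_w(g),\qquad x\in w.\label{eq:stationary}
\end{align}

For a positive $p(x)$, minimize $\sum_xp(x)g(x)$ subject to $\psi_w(g)\le0$ for all $w\in\Gamma$. Testing point masses shows that feasible $g$ are nonnegative, and large $g$ are strictly feasible. Thus a minimizer $g$ exists, and there are multipliers $\nu_w\ge0$ with
\[
p=\sum_{w\in\Gamma^+}\nu_w\pi_w(g),\qquad\Gamma^+:=\{w:\psi_w(g)=0\}.
\]
Suppose that all these multipliers are positive. Set $\ell_w=\nu_w\pi_w(g)/p$ for $w\in\Gamma^+$ and $\ell_w=\pi_w(g)/p$ otherwise. By \eqref{eq:stationary},
\[
\jmath_{\ell_w}(x)=\partial_x\phi(p)-g(x)-\psi_w(g).
\]
So Def.~\ref{def:regular} holds with $j(x)=\partial_x\phi(p)-g(x)$.

Otherwise, $\nu_{w_0}=0$ for some $w_0\in\Gamma^+$. For each of the finitely many pairs $(\Gamma^+,w_0)$, the set $\{g:\psi_w(g)=0,\ w\in\Gamma^+\}$ is a smooth manifold of dimension $|\cX|-|\Gamma^+|$, because the gradients are linearly independent. The vector $p$ lies in the image of the smooth map
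\[
(g,\nu)\mapsto\sum_{w\in\Gamma^+\setminus\{w_0\}}\nu_w\pi_w(g),
\]
whose domain has dimension $|\cX|-1$. This image is a Lebesgue null cone in $\mathbb{R}^{\cX}$, so it meets the probability simplex in a null subset of the simplex. \hfill$\blacksquare$

\end{document}
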